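# Polynomial-Time Bayesian Joint Estimation of Multiple Graphical Models and Its Statistical Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we construct a group spike and slab prior for $K$ Gaussian graphical models whose full posterior can be sampled in polynomial time. The guarantee needs no minimal signal strength and allows the dimension $p$ to be much larger than the class size $n$. For locally sparse graphs, a posterior draw estimates every group of $K$ entries with error $O(\sqrt{(K+\log^2p)/n})$, which is the minimax rate when $K\gtrsim\log^2p$. With fewer classes, we show that the extra logarithm is unavoidable. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no prior with independent and identically distributed edges improves on this rate while keeping the posterior efficiently samplable and accurate in spectral norm. For such priors, full Bayesian inference can therefore be both optimal and tractable exactly when $K\gtrsim\log^2p$.

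## 1 Introduction

A Gaussian graphical model (GGM) encodes conditional independence among $p$ variables through the zeros of a precision matrix. When observations come from several related classes, it is natural to give each class its own precision matrix and to learn the graph from all classes together.

Penalized methods for this problem include [8, 10, 19]. Bayesian methods such as [17] also return posterior probabilities of edges, but rely on Markov chains without running time guarantees. Gan, Yang, Narisetty and Liang [9] therefore replaced the posterior by its mode. They showed that the curvature of the likelihood can outweigh the nonconvexity of a group spike and slab penalty, so that the mode is computable and entrywise accurate. It remained open whether the posterior itself can have both properties. The difficult case is that of many edges near the detection boundary, where the posterior may spread over exponentially many graphs.

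In this paper, we show that it can, and we determine the best rate compatible with efficient sampling. A group of weak signals can accumulate decisive evidence for an edge while moving the precision matrices by much less than one standard error. With enough classes, decisions about different edges then interact only weakly.

Section 2 gives the prior and its key property. Section 3 presents the guarantees and the matching lower bound, and Section 4 describes the sampler. All proofs are in the Supplementary Material.

## 2 Method

Class $k\in\{1,\dots,K\}$ has $n$ observations, modeled as $N_p(0,\Theta_k^{-1})$, with sample covariance matrix $S_k$. Write $\boldsymbol\theta_{ij}=(\theta_{1,ij},\dots,\theta_{K,ij})$, and let $|\cdot|$ be the Euclidean norm. We assume $p\ge3$ and $K\le p$.

### 2.1 Bayesian Formulation

The main hyperparameter is a threshold $\Lambda\in[\sqrt{K+\log p},\,p]$. Given a small constant $\delta$, a large constant $A$ and a constant $\chi\ge1$, set

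$$\lambda_1=A\sqrt n\,\Lambda,\qquad \lambda_0=\chi\lambda_1,\qquad v=\frac{A\log p}{\lambda_0^2},\qquad \lambda(s)=\max\{\lambda_1,\ \lambda_0(1+ns)^{-\delta}\}.$$

Let $\nu$ be the law of $\boldsymbol\theta$ in the hierarchy

$$\boldsymbol\theta\mid s\sim N_K(0,sI),\qquad \mathbb P(ds)\propto v\,\mathrm{Dirac}_0(ds)+\exp\Big(-\frac12\int_0^s\lambda(u)^2du\Big)\mathbf 1\{s\ge v\}\,ds. \tag{2.1}$$

Our prior has independent components

$$\theta_{k,ii}\sim\mathrm{Exp}(1),\qquad \boldsymbol\theta_{ij}\sim\nu\quad(i<j), \tag{2.2}$$

conditioned on every $\Theta_k$ being positive definite. We denote the posterior by $\Pi$. Neither the prior nor the likelihood is tempered.

Group spike and slab priors with normal scale mixture slabs appear in [21]. As in [9], shrinkage weakens from $\lambda_0$ to $\lambda_1$ as the signal grows. The distinctive feature of (2.1) is that the slab begins at a very small variance $v$, matched to the mass of the spike.

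### 2.2 Parameter Estimation

We estimate $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_K)$ by draws from $\Pi$. Their behavior is governed by the posterior of a single group,

$$\mu_{t,b}(d\theta)\propto\exp\Big(\langle t,\theta\rangle-\frac12\sum_kb_k\theta_k^2\Big)\nu(d\theta).$$

Let $a=8B^2n$, where $B$ is the eigenvalue bound in Section 3.1. Write $\mu_t$ when every $b_k=a$.

**Theorem 1** *If $\Lambda\ge\delta^{-1}\log p$, then $\mathrm{Cov}(\mu_t)\preceq(1+C\delta)a^{-1}I$ for every $t\in\mathbb R^K$.*

**Remark.** A log-concave prior would give $a^{-1}I$. Our prior nearly matches this bound although almost all of its mass is at zero. Informally, the log odds of inclusion must rise by order $\log p$ while the data move by order $\Lambda$ standard errors. The slope $(\log p)/\Lambda$ is the size of the jump made by an entering group. The noise in a group already requires $\Lambda\gtrsim\sqrt K$, so small jumps cost nothing when $K\gtrsim\log^2p$.

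### 2.3 Common Structure Recovery

Each draw has an exactly sparse support $\mathcal S=\{(i,j):\boldsymbol\theta_{ij}\ne0\}$. Averaging over draws estimates the inclusion probabilities $\Pi(\boldsymbol\theta_{ij}\neq0)$ without conditioning on a point estimate.

## 3 Theoretical Guarantees

**Notations:** For a $K$-tuple of symmetric matrices $\mathbf M$ with groups $\mathbf m_{ij}\in\mathbb R^K$, let

$$\|\mathbf M\|_{\max}=\max_{i,j}|\mathbf m_{ij}|,\qquad \|\mathbf M\|_1=\max_i\sum_j|\mathbf m_{ij}|,\qquad \|\mathbf M_{i\cdot}\|^2=\sum_j|\mathbf m_{ij}|^2.$$

The norm $\|\mathbf M\|_1$ bounds each spectral norm $\|M_k\|_2$. The truth is $\boldsymbol\Theta^0$, with inverses $\boldsymbol\Sigma^0$ and support $\mathcal S^0$, including the diagonal. Row $i$ has $d_i$ nonzero groups. Put $M_\Theta=\max_i\sum_j\max_k|\theta^0_{k,ij}|$ and $r=\Lambda/\sqrt n$.

Constants $C,c$ depend only on the constants $B,C_1$ below. We choose $\delta$ sufficiently small in terms of these, and then $A$ sufficiently large. Constants $C'$ may also depend on $\delta,A,\chi$.

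### 3.1 Conditions

(A.1) Eigenvalue condition: the eigenvalues of each $\Theta_k^0$ lie in $[1/B,B]$, where $B\ge2$.

(A.2) Local sparsity condition: for each node $l$ there is $W=\mathrm{diag}(w)\succeq0$ with $w_l=1$ and $\sum_iw_id_i\le d_*$ such that

$$WM+MW\succeq W/(4B^3)\qquad\text{for all }M\in\{\Theta_k^0,\Sigma_k^0:k\le K\}.$$

(A.3) Deviation condition: $\|\mathbf S-\boldsymbol\Sigma^0\|_{\max}\le C_1\sqrt{(K+\log p)/n}$.

The quantity $d_*$ is an effective degree. Under (A.1), the Supplementary Material verifies two choices.

- One can always take $d_*=\max_l\sum_id_i\,e^{-\mathrm{dist}(l,i)/(4B^2)}$, using graph distance. This is bounded for lattices and other graphs of polynomial growth, whatever the edge weights.
- On an arbitrary graph, $d_*=B^2\max_id_i$ works if $\theta^0_{k,ii}\ge1/B+\sum_{j\ne i}\max_{k'}|\theta^0_{k',ij}|$ for all $i,k$.

Our results hold for every dataset satisfying (A.3). For independent centered observations with sub-Gaussian coordinates, this condition has probability at least $1-p^{-10}$ when $C_1$ is large, as we assume. This follows from Bernstein's inequality and a net of the unit sphere in $\mathbb R^K$.

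### 3.2 Estimation Accuracy

**Theorem 2** *Suppose (A.1)–(A.3) hold and $n\ge C'Kd_*^2\Lambda^2$. With posterior probability at least $1-p^{-10}$, each row of $\boldsymbol\Theta$ has at most $C'd_*$ nonzero groups, and*

$$\|\boldsymbol\Theta-\boldsymbol\Theta^0\|_{\max}\le C'\min(\sqrt{d_*},M_\Theta^2)\,r,\qquad \|\boldsymbol\Theta-\boldsymbol\Theta^0\|_1\le C'd_*r .$$

Take $d_*$ or $M_\Theta$ bounded. Then $\Lambda=\sqrt{K+\log p}$ gives the minimax rate $\sqrt{(K+\log p)/n}$ in $\|\cdot\|_{\max}$. The matching lower bound is the standard one for estimating the $p$ diagonal groups alone.

### 3.3 Sparsity Structure Recovery Consistency

**Theorem 3** *Suppose in addition that $\chi\ge Cd_*$ and $\min_{(i,j)\in\mathcal S^0,\,i\ne j}|\boldsymbol\theta^0_{ij}|\ge C'r$. Then $\Pi(\mathcal S=\mathcal S^0)\ge1-p^{-10}$.*

### 3.4 Polynomial-Time Sampling and Its Limits

The next theorem is our main result. It does not use the signal condition of Theorem 3.

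**Theorem 4** *There is an absolute constant $c_0$ with the following property. Suppose (A.1)–(A.3) hold, $p\ge C'$, $n\ge C'(d_*\Lambda)^{c_0}$, and*

$$\Lambda\ge\delta^{-1}\log p .$$

*Then the algorithm of Section 4, given the data, $d_*$ and the constants, uses $\mathrm{poly}(n,p)$ arithmetic operations and outputs a draw whose law is within total variation distance $p^{-10}$ of $\Pi$.*

Choosing $\Lambda=\sqrt K+\delta^{-1}\log p$ gives a tractable posterior with rate $\sqrt{(K+\log^2p)/n}$. For $K\gtrsim\log^2p$, no estimator does better. For smaller $K$, no other choice of $\nu$ does better in polynomial time.

**Theorem 5** *Fix $\alpha,\alpha'>0$, and let $n=\lceil p^\alpha\rceil$ and $K\le\log^2p$. Replace $\nu$ in (2.2) by arbitrary probability measures $\nu_p$ on $\mathbb R^K$. Consider all truths and datasets satisfying (A.1)–(A.3) with $B=2$, $M_\Theta\le2$ and $d_*\le n^{\alpha'}$. Suppose that for some $\tau=o(\log p)$, on each of them the posterior gives probability at least $0.9$ to*

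$$\|\boldsymbol\Theta-\boldsymbol\Theta^0\|_{\max}\le\frac{\tau}{\sqrt n},\qquad \max_k\|\Theta_k-\Theta_k^0\|_2\le\frac{d_*\log^2p}{\sqrt n}. \tag{3.1}$$

*If a polynomial-time algorithm samples this posterior within total variation distance $0.1$ on all these datasets, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

The hypothesis is not vacuous. For $K=o(\log^2p)$ and $\alpha'<1/2$, our prior with $\Lambda=\sqrt{K+\log p}$ satisfies (3.1). For $\alpha'<1/c_0$, the same datasets become tractable once $\Lambda$ reaches $\delta^{-1}\log p$.

### 3.5 Comparisons with Existing Works

Gan et al. [9] analyze a constrained mode, with the prior raised to a power. Their error of $\sqrt{(\log p)/n}$ per entry gives $\sqrt{K(\log p)/n}$ per group. Our group error is smaller when $K\gg\log p$ and holds for the full posterior. Their constants involve the inverse Hessian, whereas ours involve (A.2), so the assumptions are not nested.

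For one GGM, Banerjee and Ghosal [4] prove posterior contraction when $p=o(n)$. Lee and Cao [12] allow $p\gg n$ for decomposable graphs with few edges, and Atchadé [3] uses a quasi-likelihood. These works do not bound sampling time. Unlike the entrywise analyses of [18, 13], Theorem 2 needs neither irrepresentability nor a minimal signal.

The closest computational results concern linear regression. Yang, Wainwright and Jordan [22] prove rapid mixing under conditions that concentrate the posterior on one model. Montanari and Wu [16] treat random designs with $n$ proportional to the dimension. Kumar et al. [11] allow much smaller $n$ for nearly isometric designs and signals drawn from the prior. Theorem 4 allows arbitrary weak signals, any fixed condition number and a nonquadratic log likelihood. Its auxiliary Gaussian variable comes from [5, 16]. Theorem 1 is what makes that device work at every condition number. The last step of Theorem 5 uses the familiar link between sampling and large independent sets [15].

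We have not optimized $c_0$ or the running time. Theorem 5 is a worst-case statement over datasets satisfying (A.3), and it does not cover priors outside the form (2.2).

## 4 Computation: a Two-Stage Sampler

We index coordinates by sites $e=(i,j)$ with $i\le j$, and use the norm $|D|^2=\sum_e|D_e|^2$. Let $\nu_e=\nu$ off the diagonal, and let $\nu_e$ be Lebesgue measure on the diagonal. With $\tilde S_k=S_k+2I/n$, the posterior is proportional to $e^{-V}\prod_e\nu_e$ on the positive definite cone, where

$$V(\boldsymbol\Theta)=\frac n2\sum_k\big[\mathrm{tr}(\tilde S_k\Theta_k)-\log\det\Theta_k\big].$$

First minimize the convex function $V+\lambda_1\sum_{i<j}|\boldsymbol\theta_{ij}|$ to accuracy $r/p$, and delete off-diagonal groups of norm below $r$. Call the result $\bar{\boldsymbol\Theta}$, and expand

$$V(\bar{\boldsymbol\Theta}+D)=V(\bar{\boldsymbol\Theta})+\langle g,D\rangle+\tfrac12\langle D,HD\rangle+R(D).$$

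Put $J=aI-H$, and introduce the auxiliary variable

$$x=(JD-g+\xi)/a,\qquad \xi\sim N(0,J). \tag{4.1}$$

- Outer step: draw $x$ from its marginal law, restricted to a convex set $\mathcal C$. This law is log-concave up to a negligible error.
- Inner step: draw $D$ given $x$ by Gibbs sampling on a product set $\mathcal B(x)$, and return $\bar{\boldsymbol\Theta}+D$.

The remainder $R$ is retained in both steps. The two sets are defined in the proof of Theorem 4.

# Supplementary Material

## 1 Proofs of the Main Results

Fix a large absolute constant $q$. Write $\Sigma_k=\Theta_k^{-1}$, $\boldsymbol\Delta=\boldsymbol\Theta-\boldsymbol\Theta^0$ and $\mathbf E=\boldsymbol\Sigma-\boldsymbol\Sigma^0$. Products of vectors in $\mathbb R^K$ are coordinatewise.

Under $\mu_{t,b}$, put $m_k(s)=t_k/(1+sb_k)$. Gaussian integration shows that, given $s$, the coordinates $\theta_k\sim N\big(sm_k(s),\,s/(1+sb_k)\big)$ are independent. The law of $s$ is proportional to $v\,\mathrm{Dirac}_0+e^{f(s)}\mathbf 1\{s\ge v\}ds$, where

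$$f(0)=0,\qquad 2f'(s)=|m(s)|^2-\lambda(s)^2-\sum_k\frac{b_k}{1+sb_k}. \tag{S.1}$$

We use three lemmas, proved in Section 2 of this supplement.

**Lemma 6** *Fix $t$, $b\in(0,a]^K$, $\kappa\in[0.9,1.1]^K$ and $u$ with $|u|\le\lambda_1/10$. Put $G=t-b\theta$. With $\mu_{t,b}$-probability at least $1-p^{-2q}$, we have $|G|\le3\lambda(s)$ and, if $s>0$,*

$$|t|\ge\frac{\lambda_1}2,\quad |G|\ge\frac{\lambda(s)}3,\quad \langle\kappa G+u,\theta\rangle\ge\frac{s\lambda(s)^2}{10},\quad |\theta|\le2s\lambda(s)+C\sqrt{s(K+\log p)}.$$

The second lemma says that posterior draws approximately satisfy the optimality conditions of a group Lasso.

**Lemma 7** *Under the conditions of Theorem 2, the following hold with posterior probability at least $1-p^{-q}$. For all $i$, $n|\mathbf e_{ii}|\le\lambda_1$. For all $i<j$, with $s$ the scale of $\boldsymbol\theta_{ij}$, we have $n|\mathbf e_{ij}|\le4\lambda(s)$ and, if $\boldsymbol\theta_{ij}\ne0$,*

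$$n|\mathbf e_{ij}|\ge\frac{\lambda(s)}5,\quad |\boldsymbol\theta_{ij}|\le2s\lambda(s)+C\Lambda\sqrt s,\quad n\langle\mathbf e_{ij},\boldsymbol\theta_{ij}\rangle\ge\frac{s\lambda(s)^2}{10}\ge\frac{c\lambda_1|\boldsymbol\theta_{ij}|}{\sqrt K}.$$

**Lemma 8** *Assume (A.1)–(A.2), and let every $\Theta_k\succ0$. Suppose $|\mathbf e_{ij}|\le\epsilon$ on $\mathcal S^0$ and $\langle\mathbf e_{ij},\boldsymbol\theta_{ij}\rangle\ge\epsilon|\boldsymbol\theta_{ij}|/\omega$ off $\mathcal S^0$, where $\omega\ge1$ and $\omega d_*\epsilon\le c$. Then*

$$\|\boldsymbol\Delta\|_1\le C\omega d_*\epsilon\le\frac1{2B},\qquad \max_i\big(\|\boldsymbol\Delta_{i\cdot}\|+\|\mathbf E_{i\cdot}\|\big)\le C\sqrt{d_*}\,\epsilon .$$

### 1.1 Proof of Theorem 1

Rescale $\theta$ by $\sqrt a$, so that $a=1$. This multiplies $s,v$ by $a$ and divides $t,\lambda$ by $\sqrt a$. Put

$$x=1+s,\quad x_0=1+v,\quad m(x)=|t|/x,\quad \ell(x)^2=\lambda(s)^2+K/x,\quad \vartheta=2\delta .$$

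As a function of $x$, (S.1) reads $f(1)=0$ and $2f'=m^2-\ell^2$. For large $A$,

$$0\le-x\ell'/\ell\le\vartheta,\qquad v\le\delta,\qquad v\ell(1)\le C(\log p)/\Lambda\le C\delta .$$

In particular, $m/\ell$ decreases to zero. Conditioning on $x$ gives $\mathrm{Cov}(\theta)=\mathbb E[1-1/x]\,I+\mathrm{Var}(1/x)\,tt^T$. It therefore suffices to find $z$ such that

$$Q(z):=\mathbb E[1-1/x]+\mathbb E(m-z)^2\le1+C\delta .$$

**Case 1: $m(x_0)\ge\ell(x_0)$.** Let $x_*\ge x_0$ solve $m=\ell$. Set $z=m(x_*)$ and $y=x_*/x$. The ratio $\ell/z$ lies between $1$ and $y^\vartheta$. By concavity of powers with exponent in $(0,1)$,

$$2|f'|\ge z^2|y^2-y^{2\vartheta}|\ge(1-\vartheta)z^2|1-y^2|\min(1,y^{2\vartheta}).$$

Define $\phi(x)=2\frac{1-y}{1+y}\max(1,y^{-2\vartheta})$. Then

$$-\phi f'\ge(1-\vartheta)(m-z)^2,\qquad \phi'\le1/x+10\vartheta. \tag{S.2}$$

To check the second bound, note that $\phi'=4y/(x(1+y)^2)\le 1/x$ for $y>1$. For $y<1$, we have $\phi'\le(1+4\vartheta)y^{-2\vartheta}/x$, and we use $y^{-2\vartheta}\le1+2\vartheta/y$ and $xy\ge1$.

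Integration by parts gives

$$\int_{x_0}^\infty(-\phi f')e^f+|\phi(x_0)|e^{f(x_0)}=\int_{x_0}^\infty\phi'e^f .$$

The boundary term accounts for the spike. Indeed, $f'$ is nonnegative and decreasing on $[1,x_0]$, so $e^{f(x_0)}\ge f(x_0)\ge vf'(x_0)$. By (S.2), the boundary term is at least $(1-\vartheta)v(m(x_0)-z)^2$. Writing $\tilde m=m(\max(x,x_0))$, we obtain

$$(1-\vartheta)\,\mathbb E(\tilde m-z)^2\le\mathbb E[1/x]+10\vartheta .$$

Finally, $|m-\tilde m|\le v\tilde m\le v\ell(1)+v|\tilde m-z|$. Hence $Q(z)\le1+C\delta$.

**Case 2: $|t|<x_0\ell(x_0)$.** The law of $x$ is an exponential family with parameter $|t|^2/2$ and statistic $1-1/x$. Thus $Q(|t|)=\mathbb E[1-1/x]+|t|^2\,\mathbb E(1-1/x)^2$ increases with $|t|$. At $|t|=x_0\ell(x_0)$, Case 1 applies with $z=\ell(x_0)$, and $|t|-z\le C\delta$. This gives the same bound. ∎

### 1.2 Proof of Theorem 2

On the event of Lemma 7, Lemma 8 applies with $\epsilon=4\lambda_0/n$ and $\omega=C\chi\sqrt K$. All rows of $\boldsymbol\Delta$ and $\mathbf E$ therefore have norm at most $C'\sqrt{d_*}\,r$.

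A nonzero off-diagonal group has $|\mathbf e_{ij}|\ge Ar/5$, so each row has at most $C'd_*$ such groups. Cauchy–Schwarz then gives $\|\boldsymbol\Delta\|_1\le C'd_*r$. Finally, the identity

$$\Delta_k=-\Theta_k^0E_k\Theta_k^0+\Delta_k\Sigma_k\Delta_k$$

yields $\|\boldsymbol\Delta\|_{\max}\le M_\Theta^2\epsilon+C'd_*r^2\le C'M_\Theta^2r$. ∎

### 1.3 Proof of Theorem 3

We work on the same event. If $ns\le\chi^{1/\delta}$, Lemma 7 gives $|\boldsymbol\theta_{ij}|\le C'r$. By Theorem 2, a sufficiently large constant in the signal condition excludes this for every true edge. Hence all true edges are present and have $\lambda(s)=\lambda_1$.

We can now apply Lemma 8 with $\epsilon=4\lambda_1/n$. Off $\mathcal S^0$, it gives $|\mathbf e_{ij}|+|\boldsymbol\theta_{ij}|\le C\sqrt{d_*}\lambda_1/n$. If such a group were nonzero, Lemma 7 would imply $\lambda(s)\le C\sqrt{d_*}\lambda_1$ and $s\lambda(s)\le40|\boldsymbol\theta_{ij}|$. The latter gives $ns\le C\sqrt{d_*}$. Consequently $\chi(1+C\sqrt{d_*})^{-\delta}\le C\sqrt{d_*}$, which contradicts the choice of $\chi$. ∎

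### 1.4 Proof of Theorem 4

Here $X\lesssim Y$ means $X\le C'(d_*\Lambda)^{O(1)}Y$, and $\varepsilon=n^{-1/2}$. Recall that $K\le\Lambda^2$. We write $o(1)$ for quantities that the assumptions on $n,p$ make smaller than any prescribed constant.

**Step 1. Augmentation.** The optimality conditions of the initial convex problem verify Lemma 8 with $\epsilon=2\lambda_1/n$ and $\omega=4$. Its minimizer has eigenvalues in $[1/(2B),2B]$, where the objective is strongly convex, so it can be approximated in polynomial time. After thresholding, $\|\bar{\boldsymbol\Theta}-\boldsymbol\Theta^0\|_1\le C'd_*r$, and each row has at most $C'd_*$ nonzero groups. It follows that

$$\frac n{8B^2}I\preceq H\preceq4B^2nI,\qquad \frac a2I\preceq J\preceq\Big(1-\frac1{64B^4}\Big)aI. \tag{S.3}$$

By (4.1), the joint law $\pi$ of $(x,D)$ is proportional, on the positive definite cone, to

$$\exp\Big(-\tfrac12\langle ax+g,J^{-1}(ax+g)\rangle+a\langle x,D\rangle-\tfrac a2|D|^2-R(D)\Big)dx\prod_e\nu_e(d\boldsymbol\theta_e). \tag{S.4}$$

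Put $z=\bar{\boldsymbol\Theta}+x$. Without $R$ and the cone constraint, the sites would be independent given $x$, with laws $\mu_e\propto e^{-a|\theta-z_e|^2/2}\nu_e(d\theta)$.

**Step 2. Localization.** Let $g^0=\nabla V(\boldsymbol\Theta^0)$, and decompose

$$x=\frac{JD-(g-g^0)}a+\frac{\xi-g^0}a .$$

On the event of Lemma 7, each row of the first term has norm at most $\rho_0=C'\sqrt Kd_*r$. By (A.3) and Gaussian concentration, each group of the second term has norm at most $\lambda_1/(10a)$, except with probability $p^{-q}$. So, with probability at least $1-2p^{-q}$, $x$ lies in the convex set

$$\mathcal C=\Big\{x:\ \sum_j\big(|x_{ij}|-\lambda_1/(10a)\big)_+^2\le\rho_0^2\ \text{ for all }i\Big\}.$$

For $x\in\mathcal C$, let $\mathcal A$ consist of the support of $\bar{\boldsymbol\Theta}$ and the sites with $|x_e|>\lambda_1/(5a)$. The maximum degree of $\mathcal A$ is $\lesssim1$. Define

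$$\mathcal B(x)=\{\,|\boldsymbol\theta_e-z_e|\le3\lambda_0/a\ \text{ for }e\in\mathcal A,\quad \boldsymbol\theta_e=0\ \text{ for }e\notin\mathcal A\,\}.$$

Each site violates its constraint with $\mu_e$-probability at most $p^{-2q}$. This follows from Lemma 6 with $t=az_e$, and from Gaussian tails on the diagonal.

Choose $\rho_1\lesssim\varepsilon$ so that $\mathcal N=\{\|D\|_1\le\rho_1\}$ contains every $\mathcal B(x)$ and every draw satisfying Lemma 7. The set $\mathcal N$ is convex and lies inside the positive definite cone.

**Step 3. Extension of the remainder.** On $\mathcal N$, expansion of the matrix inverse gives $|\nabla_eR|\le\beta:=C\sqrt Kn\rho_1^2\lesssim1$. Extend $R$ from $\mathcal N$ to a function $\tilde R$ on the whole space that is $\beta$-Lipschitz for the norm $\sum_e|D_e|$. Let $\tilde\pi$ be (S.4) with $\tilde R$ in place of $R$, with no cone constraint, and with $x$ restricted to $\mathcal C$. This extension is used only in the analysis.

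Theorem 1 holds for all tilts, so $\mu_e$ is sub-Gaussian about its mean with variance parameter $2/a$. By Lemma 6 and Chebyshev's inequality, that mean is within $C\lambda_0/a$ of $z_e$. Since $\lambda_0^2\ge aK$, we get

$$\mathbb E_{\mu_e}\exp(a|\theta-z_e|/\lambda_0)\le C .$$

Moreover, $\beta\lambda_0/a=o(1)$. Hence every single-site conditional of $\tilde\pi(\cdot\mid x)$ has a density with respect to $\mu_e$ whose $L^2(\mu_e)$ norm is at most $C$. Cauchy–Schwarz gives

$$\tilde\pi(\mathcal B(x)^c\mid x)\le Cp^{2-q},\qquad \mathbb E_{\tilde\pi}\big[|\boldsymbol\theta_e-z_e|^4\mid x\big]\le C(\lambda_0/a)^4. \tag{S.5}$$

The laws $\pi$ and $\tilde\pi$ are proportional on $\mathcal C\times\mathcal N$, and both give this set probability at least $1-Cp^{2-q}$. Their total variation distance is therefore at most $Cp^{2-q}$.

**Step 4. The inner chain mixes rapidly.** Restrict $\tilde\pi(\cdot\mid x)$ to $\mathcal B(x)$, where $\tilde R=R$. Take two configurations $\boldsymbol\Theta,\boldsymbol\Theta'$ differing only at site $h$. Their conditional laws at $e\ne h$ differ in total variation by at most

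$$(6\lambda_0/a)^2\sup\|\nabla_e\nabla_hR\|_2 .$$

The supremum is over $\boldsymbol\Theta''\in\mathcal B(x)$ that agree with $\boldsymbol\Theta$ outside $\{e,h\}$.

Let $M_{eh}$ denote the submatrix of $M$ with rows in $e$ and columns in $h$. Differentiating the log determinant gives

$$\|\nabla_e\nabla_hR\|_2\le Cn\sum_k\|(\Sigma''_k-\bar\Sigma_k)_{eh}\|_F\big(\|(\Sigma''_k)_{eh}\|_F+\|(\bar\Sigma_k)_{eh}\|_F\big).$$

Fix a class, and let $U_e,U_h$ be the changes at the two sites. The resolvent identity reads

$$\Sigma''_{eh}-\Sigma_{eh}=-\Sigma''_{ee}U_e\Sigma_{eh}-\Sigma''_{eh}U_h\Sigma_{hh}.$$

Both changes have norm $\lesssim\varepsilon$, so $\|\Sigma''_{eh}-\Sigma_{eh}\|_F\lesssim\varepsilon\|\Sigma_{eh}\|_F$ uniformly. Also $\|\Sigma-\bar\Sigma\|_2\lesssim\varepsilon$, and the degree bound gives $\sum_{e\in\mathcal A}\|M_{eh}\|_F^2\lesssim\|M\|_2^2$ for every $M$. By Cauchy–Schwarz, the total influence of $h$ on the other sites is $\lesssim n(\lambda_0/a)^2\varepsilon=o(1)$.

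Path coupling [6] now shows that random-scan Gibbs sampling contracts expected Hamming distance by the factor $1-(1-o(1))/|\mathcal A|$. The chain mixes in polynomial time. By reversibility, its spectral gap is at least $(1-o(1))/|\mathcal A|$, that is,

$$\mathrm{Var}(F)\le(1+o(1))\sum_{e\in\mathcal A}\mathbb E\,\mathrm{Var}(F\mid\text{all sites but }e). \tag{S.6}$$

The same argument applies with $uR$ in place of $R$, for $0\le u\le1$.

**Step 5. The outer law is log-concave.** On $\mathcal B(x)$, each single-site conditional has density at most $1+o(1)$ with respect to $\mu_e$. Applying (S.6) to linear functions and using Theorem 1 bounds the restricted covariance by $(1+C\delta+o(1))a^{-1}I$. By (S.5) and Cauchy–Schwarz, removing the restriction adds only $o(1/a)$ when $q$ is large.

From (S.4), the negative log density of $x$ under $\tilde\pi$ has Hessian

$$a^2\big(J^{-1}-\mathrm{Cov}_{\tilde\pi}(D\mid x)\big).$$

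By (S.3), this is positive definite throughout $\mathcal C$ once $\delta$ is small in terms of $B$.

**Step 6. Implementation.** We use the following standard fact [2, 14]. Suppose a convex body in $\mathbb R^N$ contains the unit ball and lies in the ball of radius $T$, and a convex function $F$ has oscillation at most $T$ on it. Then a Metropolis algorithm samples the density proportional to $e^{-F}$ within total variation $1/T$, using $\mathrm{poly}(N,T)$ membership tests and evaluations of $F$.

After scaling $x$ by $\sqrt n$, this applies with $N,T\le p^{O(1)}$. Here we may assume $d_*\le p^2$, and (S.5) bounds the gradient of $F$. The exponents do not depend on $q$.

It remains to evaluate the density. It is the product of an explicit Gaussian factor, the normalizing constants of the $\mu_e$, and $\mathbb E_{\otimes\mu_e}e^{-\tilde R}$. By (S.1), normalizing and sampling $\mu_e$ require only one-dimensional quadrature. Gibbs updates are then obtained by rejection.

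By (S.5), the last factor equals $\mathbb E_{\otimes\mu_e}[e^{-R}\mid\mathcal B(x)]$ up to relative error $Cp^{2-q}$. Write this as a telescoping product along $e^{-uR}$, with increments of $u$ so small that each ratio is the mean of a variable in $[1/2,2]$. Polynomially many increments suffice. Step 4 and Monte Carlo then estimate the product to relative error $p^{-q}$, with failure probability $p^{-q}$.

Each Metropolis step is thus perturbed by $O(p^{2-q})$ in total variation. For large $q$, these errors, the sampling errors and the error of Step 3 sum to at most $p^{-10}$. ∎

### 1.5 Proof of Theorem 5

We may assume $\tau\ge1$. Let $N=\lfloor p^{c'}\rfloor$ for a sufficiently small $c'>0$, so that $N\le n^{1/100}$ and $(N+1)^2\le n^{\alpha'}$. Let $F$ be a graph on $\{1,\dots,N\}$ with maximum degree at most three, adjacency matrix $\mathsf F$ and independence number $\iota\ge N/4$. For some fixed $\epsilon_0>0$, approximating $\iota$ within a factor $1-\epsilon_0$ is NP-hard [1].

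**Step 1. The datasets.** Label the variables $0,\dots,p-1$, and take $\eta\in[0,1/10]$ and $t\in[0,4\tau]^N$. Let $\Sigma_1^0$ be the identity, except for the block $I+\eta\mathsf F$ on $\{1,\dots,N\}$ and the entries $-t_j/\sqrt n$ between $0$ and $j\in\{1,\dots,N\}$. Let $\Sigma_k^0=I$ for $k\ge2$. Then (A.1) holds, $M_\Theta\le2$, and (A.2) holds with $d_*=(N+1)^2$. Moreover,

$$\sqrt n\,(\theta^0_{1,0j})_{1\le j\le N}=(1+o(1))(I+\eta\mathsf F)^{-1}t,$$

and these coordinates are at most $6\tau$ in absolute value.

In each class, let variables $0,\dots,N$ be nonzero only in the first $N+1$ observations, chosen to reproduce their covariance block. Let the other variables be nonzero only in the remaining observations. For these, fix a rescaled Gaussian realization satisfying (A.3), independently of $F$.

Put $X_j=\sqrt n\,\boldsymbol\theta_{0j}$ for $1\le j\le N$. On the event (3.1), every $|X_j|\le7\tau$. Apply (S.7) below to row $0$, conditioning also on its entries with $j>N$. On (3.1), those entries have norm at most $n^{-1/3}$ in each class, and $\Omega_k^{-1}$ is within $n^{-1/3}$ of the corresponding block of $\Sigma_k^0$ in spectral norm. Replacing $\tilde S_{k,00}\Omega_k^{-1}$ by that block changes the terms involving $X$ by at most $CKN\tau^2n^{-1/6}=o(1)$.

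Let $x_j$ be the first coordinate of $X_j$. It follows that the posterior law of $x$ is within total variation $0.1+o(1)$ of

$$P_{t,\eta}(dx)\propto\exp\Big(\langle t,x\rangle-\eta\sum_{\{i,j\}\in F}x_ix_j\Big)\prod_j\mu(dx_j).$$

Here $\mu$ is the law of the first coordinate of $X=\sqrt n\,\theta$ under $\nu_p$ reweighted by $e^{-|X|^2/2}\mathbf 1\{|X|\le7\tau\}$. It does not depend on $F,t,\eta$.

**Step 2. Accuracy forces a large jump.** Take $t=0$ and $\eta=0$, so that $d_*=1$. Then (3.1) gives $\mu^{\otimes N}(|x|\le\log^2p)\ge0.79$. Put $\epsilon=N^{-1/5}$. Counting the coordinates larger than $\epsilon$ in absolute value shows that, for large $p$,

$$\mu(|x|>\epsilon)\le N^{-1/2}.$$

For $0<u\le4\tau$, define

$$L(u)=\int_{x>\epsilon}e^{ux}d\mu,\qquad h(u)=\frac{\log N}{4u}.$$

The range $\epsilon<x\le h(u)$ contributes at most $N^{-1/4}$ to $L(u)$. The integrals of $e^{ux}$ over $\{|x|\le\epsilon\}$ and over $\{x\le\epsilon\}$ are both $1+o(1)$.

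Next take $t=(2\tau,0,\dots,0)$ and $\eta=0$. By (3.1), $P_{t,0}(x_1>\epsilon)\ge0.79$, so $L(2\tau)\ge3$. Therefore

$$L(4\tau)\ge(3-o(1))\,e^{2\tau h(2\tau)}\ge N^{1/4}.$$

Fix $\zeta=13/\epsilon_0$. By continuity, some $u\in(0,4\tau]$ satisfies $L(u)=e^\zeta$.

**Step 3. Draws approximate the independence number.** Set $t_j=u$ for all $j$, $\eta=u/(40\tau)$ and $h=h(u)$. Since $\tau=o(\log p)$,

$$\eta h^2\ge\frac{\log^2N}{2560\,\tau^2}\longrightarrow\infty .$$

Let $U=\{j:x_j>h\}$, and let $e(U)$ count the edges of $F$ inside $U$. Deleting one endpoint of each such edge shows that $|U|-e(U)\le\iota$.

Because $21\eta\tau\le u$, the exponent of $P_{t,\eta}$ is increasing in each coordinate on $[-7\tau,7\tau]^N$. It is therefore at most $u\sum_jx_j^+-\eta h^2e(U)$. For large $p$, the unnormalized mass of a given $U$ is at most $2^Ne^{\zeta(|U|-e(U))}$.

For a lower bound on the total mass, require $x_j>\epsilon$ on a maximum independent set and $|x_j|\le\epsilon$ elsewhere. The interaction is then $O(N\epsilon\tau)=o(N)$, so the total mass is at least $2^{-N}e^{\zeta\iota}$. Summing over $U$ gives

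$$P_{t,\eta}\big(|U|-e(U)\le\iota-3N/\zeta\big)\le8^Ne^{-3N}\longrightarrow0 .$$

The assumed sampler thus approximates $\iota$ within a factor $1-\epsilon_0$ with probability at least $0.79$. The numbers $u,\eta,h$ and the fixed observations depend only on $p$, and they serve as advice. Rounding them and the data to $O(\log p)$ bits affects only the $o(1)$ terms. Hence $\mathrm{NP}\subseteq\mathrm{BPP/poly}=\mathrm{P/poly}$. ∎

## 2 Other Proofs

**Proof of Lemma 6.** Put $\sigma=1/(100a)$. For large $A$, we have $v\le\sigma$, and the last sum in (S.1) is at most $\lambda_1^2/100$. Over an interval of length $2\sigma$, the nonincreasing functions $|m|$ and $\lambda$ change by a factor of at most $1.02$.

Suppose $|m(s)|>2\lambda(s)$. Then $f'\ge\lambda_1^2$ on $[s,s+2\sigma]$. Shifting by $\sigma$ shows that all such $s\ge v$ have total probability at most $e^{-\sigma\lambda_1^2}$. If $s=0$ is such a point, comparison with $[\sigma,2\sigma]$ gives the same bound for the spike.

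Suppose $s\ge v$ and $|m(s)|<\lambda(s)/2$. Then $f'\le-\lambda(s)^2/3$ on $[(s-2\sigma)_+,s]$. Shifting by $-\sigma$ bounds the probability of all such $s\ge2\sigma$ by $e^{-\sigma\lambda_1^2/3}$. For $s<2\sigma$, we have $f(s)\le-s\lambda_0^2/4$, and comparison with the spike gives the bound $p^{-A/4}$.

Outside these events, $|m|\le2\lambda$, where $\lambda=\lambda(s)$. This settles the case $s=0$. If $s>0$, we also have $|t|\ge|m|\ge\lambda/2$. Since $s\lambda(s)^2$ is increasing, $s\lambda^2\ge(A/2)\log p$.

Write $\theta=sm+\xi$, so that $G=m-b\xi$. Except with probability $p^{-3q}$,

$$|\xi|\le C\sqrt{s(K+\log p)},\qquad |b\xi|\le C\sqrt n\,\Lambda\le\lambda/6 .$$

These give the bounds on $|G|$ and $|\theta|$. Finally,

$$\langle\kappa G+u,\theta\rangle=s\langle\kappa m+u,m\rangle+\langle\kappa m+u-s\kappa bm,\xi\rangle-\langle\kappa b\xi,\xi\rangle .$$

The first term is at least $0.17s\lambda^2$. Given $s$, the second is a centered Gaussian. Except with probability $p^{-3q}$, its size is at most $C\sqrt{\log p}\,\lambda(\sqrt s+s\sqrt n)\le Cs\lambda^2/\sqrt A$. The third has size at most $Cns\Lambda^2\le Cs\lambda^2/A^2$. Taking $A$ large completes the proof. ∎

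**Proof of Lemma 7.** We use the column decomposition of [20]. Fix $i$. Let $\Omega_k$ be $\Theta_k$ without row and column $i$, let $\beta_k$ be the off-diagonal part of that column, and put $\gamma_k=\theta_{k,ii}-\beta_k^T\Omega_k^{-1}\beta_k=1/\Sigma_{k,ii}$.

Under $\Pi$, the variables $n\tilde S_{k,ii}\gamma_k$ are independent chi-squared variables with $n+2$ degrees of freedom. They are independent of $(\Omega,\beta)$. Given $\Omega$, the law of $\beta$ is proportional to

$$\exp\Big(-n\sum_k\big[S_{k,i,-i}\,\beta_k+\tfrac12\tilde S_{k,ii}\,\beta_k^T\Omega_k^{-1}\beta_k\big]\Big)\prod_{j\ne i}\nu(d\boldsymbol\theta_{ij}). \tag{S.7}$$

This formula holds for any $\nu$.

Put $\kappa_k=\Sigma_{k,ii}/\tilde S_{k,ii}$. The quantity $|\kappa^{-1/2}-\mathbf 1|$ is an $n^{-1/2}$-Lipschitz function of standard Gaussians, with second moment $O(K/n)$. So $|\kappa-\mathbf 1|\le Cr$ for every $i$, except with probability $p^{1-2q}$. This proves the diagonal bound.

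Now condition on $\Omega,\gamma$ and the rest of $\beta$. The law of $\boldsymbol\theta_{ij}$ is $\mu_{t,b}$ with $b_k=n\tilde S_{k,ii}(\Omega_k^{-1})_{jj}\le n\tilde S_{k,ii}\Sigma_{k,jj}$. Since $\Sigma_{k,ij}=-\Sigma_{k,ii}(\Omega_k^{-1}\beta_k)_j$, we have

$$n\mathbf e_{ij}=\kappa G+u,\qquad u_k=n(\kappa_kS_{k,ij}-\Sigma^0_{k,ij}).$$

The vectors $t,b,\kappa,u$ are determined by the conditioning. On the preceding event they satisfy the hypotheses of Lemma 6, by (A.3). That lemma and a union bound give the claims. The last inequality uses $s\lambda(s)^2\ge\log p$, which implies $|\boldsymbol\theta_{ij}|\le C\sqrt K\,s\lambda(s)$. ∎

**Proof of Lemma 8.** Fix $l$ and its matrix $W$. Put $Q=-\sum_k\mathrm{tr}(WE_k\Delta_k)$. The identities $E_k=-\Sigma_k^0\Delta_k\Sigma_k$ and $\Delta_k=-\Theta_kE_k\Theta_k^0$ give

$$2Q=\sum_k\mathrm{tr}\big[(W\Sigma_k^0+\Sigma_k^0W)\Delta_k\Sigma_k\Delta_k\big]=\sum_k\mathrm{tr}\big[(W\Theta_k^0+\Theta_k^0W)E_k\Theta_kE_k\big].$$

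Let $\beta=\max_k\|\Theta_k\|_2$ and $X^2=\sum_iw_i\|\boldsymbol\Delta_{i\cdot}\|^2$. By (A.2), $Q\ge cX^2/\beta$.

Let $T_1$ and $T_0$ be the sums of $w_i|\boldsymbol\Delta_{ij}|$ on and off $\mathcal S^0$. The hypotheses give

$$Q+\epsilon T_0/\omega\le\epsilon T_1\le\epsilon\sqrt{d_*}\,X .$$

Thus $X\le C\beta\sqrt{d_*}\,\epsilon$ and $T_0+T_1\le C\beta\omega d_*\epsilon$. Since $w_l=1$ and $l$ is arbitrary,

$$\beta\le B+\|\boldsymbol\Delta\|_1\le B+C\beta\omega d_*\epsilon .$$

Hence $\beta\le2B$, and the bounds on $\boldsymbol\Delta$ follow. In particular $\Theta_k\succeq I/(2B)$, so the second expression for $Q$ gives $\|\mathbf E_{l\cdot}\|^2\le CQ\le Cd_*\epsilon^2$. ∎

**Verification of (A.2).** Work on the connected component of $l$, and put $X=W^{1/2}\Theta_k^0W^{-1/2}$. It suffices to show that $X+X^T\succeq I/B$ and $\|X\|_2\le2B$. Indeed, then $X^{-1}+X^{-T}=X^{-1}(X+X^T)X^{-T}\succeq I/(4B^3)$.

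For the first choice, take the Combes–Thomas weights [7], $w_i=e^{-\mathrm{dist}(l,i)/(4B^2)}$. The matrix $\Theta_k^0$ is block tridiagonal in the distance from $l$. Hence $\|X-\Theta_k^0\|_2\le2B(e^{1/(8B^2)}-1)\le1/(2B)$, which gives both bounds.

For the second choice, let $\mathcal L$ be the graph Laplacian with weights $P_{ij}=\max_k|\theta^0_{k,ij}|$. The $l$-th column of $(\mathcal L+I/B)^{-1}$ is nonnegative, sums to $B$, and has $l$-th entry at least $1/B$. Rescale it to obtain $w$ with $w_l=1$. Then $\sum_iw_i\le B^2$ and $\mathcal Lw\ge-w/B$, so

$$2w_i\theta^0_{k,ii}-\sum_{j\ne i}(w_i+w_j)P_{ij}\ge2w_i/B+(\mathcal Lw)_i\ge w_i/B .$$

Diagonal dominance gives $X+X^T\succeq I/B$. Finally, $\sum_{j\ne i}P_{ij}\le B$ and $\sum_{j\ne i}P_{ij}w_j\le Bw_i$, so the Schur test with the vector $\sqrt w$ gives $\|X\|_2\le2B$. ∎
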